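\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prp}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\uset}{\mathcal{U}}
\newcommand{\vset}{\mathcal{V}}
\newcommand{\mset}{\mathcal{M}}
\newcommand{\fset}{\mathcal{F}}
\newcommand{\rset}{\mathcal{R}}
\newcommand{\ldef}{\coloneqq}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE\bf Optimal Convergence Rates for Generalized Alternating Projections on Any Number of Subspaces}
\author{Claude}
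\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized alternating projections for $m$ sets has $m+1$ parameters, one for each relaxed projection and one for a final averaging step. For two subspaces, F\"alt and Giselsson found the optimal parameters and the optimal rate $(1-\sin\theta_F)/(1+\sin\theta_F)$, where $\theta_F$ is the Friedrichs angle. We extend this result to any number of subspaces. Given a lower bound $\theta\in(0,\pi/2)$ on a generalized Friedrichs angle, we compute the exact worst-case rate for every common relaxation parameter. For all $m\geq3$ and $\theta\leq1/5$, we then minimize the worst-case rate over all $m+1$ parameters in the usual nonexpansive range, and show that the minimizer is unique. For $m=2$, our formulas reduce to the known ones. For $m\geq3$, the optimal rate is $1-\frac m4\tan(\frac\pi m)\theta^2+O(\theta^4)$, so the acceleration to $1-2\theta+O(\theta^2)$ is particular to two subspaces. We also show that adaptive parameters and orderings cannot restore this acceleration, and we find their best worst-case rate to leading order.
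\end{abstract}

\section{Introduction}

A point in the intersection of finitely many sets can be found by projecting onto one set at a time. Generalized alternating projections (GAP) relaxes each of these projections, and averages the outcome of a sweep with the previous iterate. The relaxations add almost nothing to the cost of a sweep, but they can have a large effect on the number of sweeps.

For two subspaces, this effect is well understood. Alternating projections has rate $\cos^2\theta_F$, where $\theta_F$ is the Friedrichs angle~\cite{KW}. One parameter at a time was optimized in~\cite{BBNPW}. F\"alt and Giselsson~\cite{FG} optimized all three. They showed that relaxing both projections by $2/(1+\sin\theta_F)$ gives the rate
\begin{equation}\label{eq:two}
\frac{1-\sin\theta_F}{1+\sin\theta_F},
\end{equation}
and that every other choice is worse if nothing more is known about the subspaces. These formulas parallel those of Young for successive over-relaxation~\cite{Young}. The result has since been transferred to manifolds~\cite{FG2}, and sharpened by Peng and Yin~\cite{PY} when the largest principal angle is also known. Circumcentered and Chebyshev methods are analyzed in~\cite{BC,ZC}. All of these projection results concern two sets.

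Less is known for $m\geq3$ subspaces. Badea, Grivaux and M\"uller~\cite{BGM} generalized the Friedrichs angle to this setting and used it to bound the rate of unrelaxed cyclic projections. The best bound for the first sweep is studied in~\cite{Fesh}, and the exact rate of simultaneous projections is found in~\cite{RZ}. Upper bounds that allow relaxation appear in, e.g.,~\cite{Oswald,OZ,DP}. Exact error identities are given in~\cite{XZ} and, for the Kaczmarz method, in~\cite{YD}, but they depend on the full problem data. To our knowledge, neither the optimal GAP parameters nor the optimal rate have been determined for any $m\geq3$.

In this paper, we determine both. We measure the problem by the quantity introduced in~\cite{BGM}, written as an angle $\theta$, and find the exact worst-case rate of GAP with equal relaxations (Theorem~\ref{thm:equal}). Our main result, Theorem~\ref{thm:opt}, states that the best equal relaxation, used without averaging, is strictly better than every other choice of the $m+1$ parameters in the nonexpansive range. It holds for all $m\geq3$ and $\theta\leq1/5$. The optimal method over-relaxes for three subspaces but under-relaxes for five or more, at least when $\theta$ is small.

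The optimal rate differs from $1$ by a term of order $\theta^2$, as opposed to $\theta_F$ in~\eqref{eq:two}. We therefore also ask whether parameters and orderings that change during the iterations can do better. They improve the constant but not the order, and we identify the best constant (Theorems~\ref{thm:lower} and~\ref{thm:nb}).

\section{Preliminaries}

Let $\uset_1,\dots,\uset_m$ be linear subspaces of $\mathbb{R}^n$ with intersection $\mset$, and let $P_j$ and $P_\mset$ be the corresponding orthogonal projections. The relaxed projection with parameter $\omega$ is $P_j^\omega\ldef(1-\omega)I+\omega P_j$. We write $\rho(\cdot)$ for the spectral radius and $\av a_j\ldef\frac1m\sum_{j=1}^ma_j$ for an average. Complex inner products are linear in the first argument.

\begin{defin}\label{def:angle}
The \emph{angle} $\theta_F\in(0,\pi]$ of the family $\uset_1,\dots,\uset_m$ is given by
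\[
\cos^2(\theta_F/2)=\kappa\ldef\norm{\av P_j-P_\mset}.
\]
For $\theta\in(0,\pi/2)$, the class $\fset_m(\theta)$ consists of all families of $m$ subspaces, in any finite dimension, with $\theta_F\geq\theta$.
\end{defin}

\begin{fact}\label{fct:bgm}
\cite[Lem.~3.1, Prop.~3.6, Prop.~3.7]{BGM}
For two subspaces, neither of which contains the other, $\theta_F$ is the Friedrichs angle. In general, $(m\kappa-1)/(m-1)$ is the Friedrichs number of the family, and $\theta_F/2$ is the Friedrichs angle between $\uset_1\times\dots\times\uset_m$ and the diagonal of $(\mathbb{R}^n)^m$, provided that the subspaces are not all equal.
\end{fact}

\begin{defin}
If a matrix $S$ is the identity on $\mset$ and leaves $\mset^\perp$ invariant, its \emph{rate} is $\gamma(S)\ldef\rho(S-P_\mset)$.
\end{defin}

When $S^k\to P_\mset$, this is the magnitude of the subdominant eigenvalue, as in~\cite{BBNPW,FG}. Since $S^k-P_\mset=(S-P_\mset)^k$, the spectral radius formula gives the following.

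\begin{fact}\label{fct:rate}
If $\mu>\gamma(S)$, then $\norm{S^k-P_\mset}\leq\mu^k$ for all large $k$. If $0<\mu<\gamma(S)$, then $\mu^{-k}\norm{S^k-P_\mset}$ is unbounded.
\end{fact}

\section{Optimal parameters for GAP}\label{sec:opt}

The GAP iteration for $m$ subspaces is $x^{k+1}\ldef Sx^k$, where
\begin{equation}\label{eq:gap}
S\ldef(1-\alpha)I+\alpha T,\qquad T\ldef P_m^{\alpha_m}\cdots P_1^{\alpha_1}.
\end{equation}
We consider the parameters for which all relaxed projections are nonexpansive and the last step is a convex combination.

\begin{ass}\label{ass:par}
The parameters satisfy $\alpha\in(0,1]$ and $\alpha_1,\dots,\alpha_m\in(0,2]$.
\end{ass}

As in~\cite{FG}, the parameters may depend on the angle but on no other property of the subspaces. The quantity to minimize is thus
\[
\Gamma(\alpha,\alpha_1,\dots,\alpha_m)\ldef\sup\{\gamma(S)\mid(\uset_1,\dots,\uset_m)\in\fset_m(\theta)\}.
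\]
Unless otherwise stated, $m\geq3$, $\theta\in(0,\pi/2)$ and
\[
\phi\ldef\pi/m,\qquad b\ldef\cot\phi\geq1/\sqrt3,\qquad\eps\ldef\sin^2(\theta/2).
\]

The solution is expressed in two angles $\sigma\in[0,\phi]$ and $\eta\in[0,\pi/2]$. In the extremal examples, each relaxed projection turns the iterate by $\sigma$, and the subspace is tilted by $\eta/2$ from the bisector of that turn. Put $s\ldef\tan(\sigma/2)$ and $t\ldef\tan(\eta/2)$, define $\beta_1,\beta_2\in[0,\pi/2]$ by
\[
\sin\beta_1=b\tan\sigma,\qquad\sin\beta_2=b\tan(\sigma/2),
\]
and let
\begin{gather*}
f_1(\sigma,\eta)\ldef\cos\beta_1\cos\eta,\qquad
f_2(\sigma,\eta)\ldef(1+\cos\eta)\cos^2\beta_2-1,\\
f\ldef\min(f_1,f_2),\qquad
r(\sigma,\eta)\ldef\frac{1-st}{1+st},\qquad
\rset\ldef\{(\sigma,\eta)\mid f(\sigma,\eta)\geq\cos\theta\}.
\end{gather*}

\begin{prp}\label{prp:point}
The product $st$ has a unique maximizer $(\sigma^*,\eta^*)$ over $\rset$. It satisfies $\sigma^*,\eta^*>0$ and $f(\sigma^*,\eta^*)=\cos\theta$, and the maximum $\delta^*$ satisfies
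\begin{equation}\label{eq:bounds}
\frac{\eps(1-5\eps/2)}{2b}\leq\delta^*\leq\frac{\eps}{2b\sqrt{1-\eps}}.
\end{equation}
\end{prp}

\begin{pf}
The set $\rset$ is compact and contains all small $(\sigma,\eta)$, so a maximizer exists and has $s,t>0$. All points of $\rset$ have $\sigma<\phi$ and $\eta<\pi/2$. Hence $st$ can be increased at any point where $f>\cos\theta$. The constraints $f_1\geq\cos\theta$ and $f_2\geq\cos\theta$ can be written as
\begin{align}
-\frac12\log\Big(1-\frac{4b^2s^2}{(1-s^2)^2}\Big)+\log\frac{1+t^2}{1-t^2}&\leq-\log\cos\theta,\label{eq:c1}\\
b^2s^2+(1-\eps)t^2&\leq\eps.\label{eq:c2}
\end{align}
Each left-hand side is the sum of a power series in $s$ and one in $t$, both nonconstant with nonnegative coefficients. It is therefore strictly convex in $(\log s,\log t)$. In these variables, the midpoint of two different maximizers would be a maximizer with $f>\cos\theta$. This proves uniqueness.

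The upper bound in~\eqref{eq:bounds} follows from~\eqref{eq:c2} and the inequality of arithmetic and geometric means. For the lower bound, take $b\tan\sigma=2t=\sin\theta/\sqrt2$, so that $t^2=\eps(1-\eps)/2$ and $bs=(1-s^2)t$. Then $f_1^2\geq1-\sin^2\beta_1-\sin^2\eta\geq\cos^2\theta$, and~\eqref{eq:c2} holds since $2t^2\leq\eps$. Finally, $s^2\leq3t^2\leq3\eps/2$ gives $bst=(1-s^2)t^2\geq\eps(1-5\eps/2)/2$.
\end{pf}

The next two theorems show that the optimal parameters and rate are
\begin{gather}
\alpha=1,\qquad\alpha_1=\dots=\alpha_m=\alpha^*\ldef\frac{2\sin\sigma^*}{\sin\sigma^*+\sin\eta^*},\label{eq:optpar}\\
\gamma^*\ldef\Big(\frac{1-\delta^*}{1+\delta^*}\Big)^m=\min_{\rset}r^m.\label{eq:optrate}
\end{gather}

We begin with equal relaxations. For $\omega\in(0,2)$, consider the curve
\begin{equation}\label{eq:curve}
\sin\eta=\tau\sin\sigma,\qquad\tau\ldef2/\omega-1,
\end{equation}
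from the origin until $\sigma=\phi$ or $\eta=\pi/2$. Along it, $r$ and $f$ decrease strictly from $1$, and $f\leq0$ at the end. The curve therefore contains exactly one point $(\sigma_\omega,\eta_\omega)$ with $f=\cos\theta$.

\begin{thm}\label{thm:equal}
For all $m\geq3$, $\theta\in(0,\pi/2)$ and $\omega\in(0,2)$,
\[
\Gamma(1,\omega,\dots,\omega)=r(\sigma_\omega,\eta_\omega)^m,
\]
and the worst case is attained by lines in $\mathbb{R}^3$ or by planes in $\mathbb{R}^4$. This rate equals $\gamma^*$ for $\omega=\alpha^*$ and is larger for all other $\omega$.
\end{thm}

The proof is given in Appendix~\ref{app:equal}. By Fact~\ref{fct:rate}, for every family in $\fset_m(\theta)$ and every $\mu>\gamma^*$, the parameters~\eqref{eq:optpar} give $\norm{x^k-P_\mset x^0}\leq\mu^k\norm{x^0}$ for all large $k$. Our main result is that unequal relaxations and averaging can only make the worst case worse.

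\begin{thm}\label{thm:opt}
Let $m\geq3$ and $0<\theta\leq1/5$. All parameters that satisfy Assumption~\ref{ass:par} have
\[
\Gamma(\alpha,\alpha_1,\dots,\alpha_m)\geq\gamma^*,
\]
with equality if and only if they are given by~\eqref{eq:optpar}.
\end{thm}

The proof is given in Appendix~\ref{app:opt}.

\begin{rem}
For $m=2$ we have $b=0$. With $\beta_1=\beta_2=0$, we get $f=\cos\eta$ and $(\sigma^*,\eta^*)=(\pi/2,\theta)$. Then~\eqref{eq:optpar} and~\eqref{eq:optrate} become
\[
\alpha^*=\frac2{1+\sin\theta},\qquad
\gamma^*=\Big(\frac{1-\tan(\theta/2)}{1+\tan(\theta/2)}\Big)^2=\frac{1-\sin\theta}{1+\sin\theta},
\]
which are the values in~\cite[Thm.~1, Thm.~2]{FG}.
\end{rem}

\begin{rem}
If only~\eqref{eq:c2} is imposed, $st$ is maximized when $b^2s^2=(1-\eps)t^2=\eps/2$. Substitution shows that this point satisfies~\eqref{eq:c1} exactly when
\[
\Big(1-\frac{\eps}{2b^2}\Big)^{-2}\leq1+\frac{\eps^2(1-2\eps)}{(2-3\eps)^2}.
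\]
For each $\theta$, this holds for all large $m$, and then $\delta^*=\frac12\tan\frac\pi m\sin\frac\theta2\tan\frac\theta2$.
\end{rem}

\begin{rem}
The threshold $1/5$ does not depend on $m$, and we have not tried to maximize it. For larger angles, we prove optimality only among equal relaxations with $\alpha=1$. The two-subspace theorem in~\cite{FG} also covers $\alpha>1$ and $\alpha_j>2$. We make no claim about such parameters for $m\geq3$.
\end{rem}

\section{Comparison with other choices of parameters}\label{sec:comp}

The bounds~\eqref{eq:bounds} give, uniformly in $m\geq3$,
\begin{equation}\label{eq:asym}
\gamma^*=1-\frac m4\tan\Big(\frac\pi m\Big)\theta^2+O(\theta^4).
\end{equation}
In the remaining expansions, $m$ is fixed and $\theta\to0$. At the maximizer, \eqref{eq:bounds} and~\eqref{eq:c2} imply $(bs-t)^2=O(\eps^2)$ and $bst\sim\eps/2$. Hence $t/s\to b$ and
\[
\alpha^*\to\frac{2}{1+\cot(\pi/m)}.
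\]
This limit is $3-\sqrt3$ for $m=3$, equals $1$ for $m=4$, and is close to $2\pi/m$ for large $m$.

Both $f_1$ and $f_2$ equal $1-\frac12(b^2\sigma^2+\eta^2)$ up to terms of order four. For a fixed $\omega$, Theorem~\ref{thm:equal} therefore gives
\[
\Gamma(1,\omega,\dots,\omega)=1-\frac{m\tau}{2(\tau^2+b^2)}\theta^2+O(\theta^4).
\]
The coefficient vanishes as $\omega\to2$. Parameters close to $2$, which are optimal for two subspaces at a small angle, are thus a poor choice for three or more.

Cyclic projections corresponds to $\tau=1$ and has rate $1-\frac m2\sin^2(\frac\pi m)\theta^2+O(\theta^4)$. For small angles, the optimal parameters reduce the worst-case number of sweeps by the factor $1/\sin(2\pi/m)$, which grows like $m/(2\pi)$.

Simultaneous projections has worst-case rate $\cos^2(\theta/2)=1-\theta^2/4+O(\theta^4)$~\cite{RZ}. By~\eqref{eq:asym}, the corresponding factor is $m\tan(\pi/m)>\pi$.

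One can also apply two-set GAP to the product space formulation of Pierra~\cite{Pierra}. By Fact~\ref{fct:bgm}, this gives~\eqref{eq:two} with $\theta_F/2$ in place of $\theta_F$. That method is faster than~\eqref{eq:gap} for small angles, but its iterate consists of $m$ vectors in $\mathbb{R}^n$.

\section{Adaptive parameters and orderings}

For two subspaces, it was proposed in~\cite{FG} to update the parameters online. We now allow all rules of this kind, and also leave the order of the projections free. That is, we consider all sequences with
\begin{equation}\label{eq:adaptive}
x^{k+1}\in\operatorname{conv}\{P_j^\omega x^l\mid l\leq k,\ 1\leq j\leq m,\ \omega\in[0,2]\}.
\end{equation}
The choices may use full knowledge of the subspaces. One iteration of~\eqref{eq:gap} amounts to $m$ such steps. The lower bound below uses a finite truncation of a representation on a tree, of the type introduced by Haagerup~\cite{Haagerup} and by Pytlik and Szwarc~\cite{PS}.

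\begin{thm}\label{thm:lower}
Let $m\geq3$ and $\cos\theta\geq2\sqrt{m-1}/m$, which holds if $\theta\leq1/5$. Let $q\in(0,1)$ be the larger solution of $(m-1)q+1/q=m\cos\theta$, so that
\[
q=1-\frac{m}{2(m-2)}\theta^2+O(\theta^4).
\]
For every $N\geq1$, there is a family in $\fset_m(\theta)$ with $\mset=\{0\}$ and a unit vector $x^0$ such that every sequence~\eqref{eq:adaptive} has $\norm{x^k}\geq q^k$ for all $k\leq N$.
\end{thm}

\begin{pf}
Take an orthonormal basis $(e_w)$ indexed by the words $w$ of length $|w|\leq N$ in the letters $1,\dots,m$, in which adjacent letters differ. With $p\ldef\sqrt{1-q^2}$, define $R_j$ by
\[
R_je_\emptyset=qe_\emptyset+pe_j,\qquad R_je_j=pe_\emptyset-qe_j,
\]
and as follows for each nonempty $w$ that does not begin with $j$. If $|w|<N$, then $R_j$ exchanges $e_w$ and $e_{jw}$. If $|w|=N$, then $R_je_w=-e_w$. Each $R_j$ is a symmetric involution, so $R_j=2P_j-I$ for a subspace $\uset_j$.

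Let $z\ldef1/((m-1)q)$, and define a positive vector by $v_\emptyset=1$ and $v_w=\frac{p}{mq}z^{|w|-1}$ for $w\neq\emptyset$. For $|w|=0$, $|w|=1$ and $|w|\geq2$, the ratio $(\sum_jR_jv)_w/v_w$ is at most
\[
mq+p^2/q,\qquad mq-q+(m-1)z,\qquad 1/z+(m-1)z,
\]
respectively. All three numbers equal $m\cos\theta$. The off-diagonal entries of $\sum_jR_j$ are nonnegative, so Gershgorin's theorem, after a diagonal scaling by $v$, bounds its eigenvalues above by $m\cos\theta$. Hence $\av P_j\preceq\cos^2(\theta/2)I$. The family is therefore in $\fset_m(\theta)$ and has $\mset=\{0\}$.

Let $x^0\ldef e_\emptyset$. If $j_l\cdots j_1$ is one of the words above, induction on $l$ shows that $R_{j_l}\cdots R_{j_1}x^0-q^le_\emptyset$ is a combination of vectors $e_w$, where $w$ begins with $j_l$ and $|w|\leq l$. Since $P_j^\omega=(1-\frac\omega2)I+\frac\omega2R_j$ and $R_jR_j=I$, the iterate $x^k$ is a convex combination of such vectors $R_{j_l}\cdots R_{j_1}x^0$ with $l\leq k$. It follows that $\langle x^k,x^0\rangle\geq q^k$.
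\end{pf}

In this example, reflecting twice in a row in the same subspace wastes both steps. This suggests nearly full reflections in a random order without immediate repetitions, in analogy with non-backtracking random walks~\cite{ABLS}.

\begin{alg}\label{alg:nb}
Choose $x^0$ and an index $j_0$, and let $\omega\ldef2-\theta$. For $k\geq0$, draw $j_{k+1}$ uniformly from $\{1,\dots,m\}\setminus\{j_k\}$ and set $x^{k+1}\ldef P_{j_{k+1}}^\omega x^k$.
\end{alg}

This method matches Theorem~\ref{thm:lower} to leading order. The proof uses a weighted norm that is familiar from accelerated Kaczmarz methods~\cite{LW}.

\begin{thm}\label{thm:nb}
Let $m\geq3$ and
\[
\xi\ldef\frac{\omega}{m-\omega},\qquad K\ldef\frac{(m-1)^2\xi^2}{\omega(2-\omega)},\qquad L\ldef K+\Big(\xi+\frac1{\sqrt{m\eps}}\Big)^2.
\]
For every family in $\fset_m(\theta)$, the iterates of Algorithm~\ref{alg:nb} satisfy
\[
\mathbb{E}\norm{x^k-P_\mset x^0}^2\leq\frac LK\,\hat q^{2k}\norm{x^0}^2,\qquad
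\hat q\ldef\sqrt{1-\frac{2\xi}L}=1-\frac{m}{2(m-2)}\theta^2+O(\theta^3).
\]
\end{thm}

\begin{pf}
It suffices to work in $\mset^\perp$. Let $Q_j\ldef I-P_j$, $H\ldef\sum_jQ_j\succeq m\eps I$ and $\norm{x}_*^2\ldef\langle x,H^{-1}x\rangle$. For any vectors $a_j$ and $y$, the Cauchy--Schwarz inequality gives $\langle\sum_jQ_ja_j,y\rangle^2\leq\langle y,Hy\rangle\sum_j\norm{Q_ja_j}^2$. Thus
\begin{equation}\label{eq:dual}
\Big\|\sum_jQ_ja_j\Big\|_*^2\leq\sum_j\norm{Q_ja_j}^2.
\end{equation}
Write $x,l$ for $x^k,j_k$ and $x^+,j$ for $x^{k+1},j_{k+1}$. Set $z\ldef x+\xi Q_lx$ and $z^+\ldef x^++\xi Q_jx^+$. The choice of $\xi$ gives
\[
z^+-z=-\xi\big((m-1)Q_jx+Q_lx\big),
\]
which has conditional mean $-\xi Hx$. Using~\eqref{eq:dual}, $j\neq l$ and $\langle z,x\rangle=\norm x^2+\xi\norm{Q_lx}^2$, we obtain, conditionally on $x$ and $l$,
\[
\mathbb{E}\norm{z^+}_*^2\leq\norm z_*^2-2\xi\norm x^2+(m-1)^2\xi^2\,\mathbb{E}\norm{Q_jx}^2.
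\]
Moreover, $\norm{x^+}^2=\norm x^2-\omega(2-\omega)\norm{Q_jx}^2$. The function $V\ldef\norm z_*^2+K\norm x^2$ therefore satisfies $\mathbb{E}V^+\leq V-2\xi\norm x^2$. By~\eqref{eq:dual} and the triangle inequality, $K\norm x^2\leq V\leq L\norm x^2$, and the bound follows. The expansion of $\hat q$ follows from $\xi=\frac2{m-2}+O(\theta)$ and $L=\frac4{m\theta^2}(1+O(\theta))$.
\end{pf}

\section{Numerical Example}

Table~\ref{tab} lists rounded values of the formulas in Section~\ref{sec:opt} for $\theta=1/5$. No simulations are involved. Most of the loss in the optimal rate occurs when a third subspace is added. After that, the optimal rate changes little with $m$, whereas the rate of cyclic projections approaches $1$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$m$&2&3&4&10&100\\
\midrule
Optimal parameter $\alpha^*$&1.67&1.25&0.99&0.49&0.06\\
Optimal rate $\gamma^*$&0.669&0.950&0.961&0.968&0.969\\
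Cyclic projections&0.961&0.956&0.961&0.981&0.998\\
\bottomrule
\end{tabular}
\caption{Optimal parameters and worst-case rates per sweep for $\theta=1/5$.}\label{tab}
\end{table}

\section{Conclusions}

We have extended the optimal parameter selection for GAP from two subspaces to any number. For $\theta\leq1/5$, the unique optimal choice in the nonexpansive range uses one common relaxation and no averaging, and it is found by solving a convex problem in two variables. For three or more subspaces, the worst-case number of steps is of order $\theta^{-2}$, even with adaptive parameters and orderings. The optimal parameters for large angles, and those outside the nonexpansive range, are left open.

\appendix
\section{Appendix}

Suppose that $\sigma>0$ and that $(\sigma,\eta)$ satisfies~\eqref{eq:curve} for some $\omega\in(0,2]$. With $A\ldef(\sigma-\eta)/2$ and $B\ldef(\sigma+\eta)/2$, we then have
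\begin{equation}\label{eq:AB}
r(\sigma,\eta)=\frac{\cos B}{\cos A},\qquad
\omega-1=\frac{\sin\sigma-\sin\eta}{\sin\sigma+\sin\eta}=\frac{\tan A}{\tan B}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:equal}}\label{app:equal}

For the lower bound, choose $l\in\{1,2\}$ with $f_l(\sigma_\omega,\eta_\omega)=\cos\theta$, and apply Lemma~\ref{lem:family} below with $\sigma=\sigma_\omega$ and all $\eta_j=\eta_\omega$. Then $Z_l=0$ and $F_l=\cos\theta$. The resulting family is in $\fset_m(\theta)$, and its rate is at least $r(\sigma_\omega,\eta_\omega)^m$. The last sentence of the theorem follows from the rate formula and Proposition~\ref{prp:point}. It remains to prove the upper bound.

Take a family in $\fset_m(\theta)$, and suppose that $Tx_0=\lambda x_0$, where $x_0\neq0$ is in the complexification of $\mset^\perp$ and $|\lambda|>r(\sigma_\omega,\eta_\omega)^m$. We have $|\lambda|<1$, since $P_j^\omega$ strictly shortens every vector outside $\uset_j$. Hence $|\lambda|=r^m$ with $r=r(\sigma,\eta)$, for a point on the curve~\eqref{eq:curve} with $0<\sigma<\sigma_\omega$. At this point $f(\sigma,\eta)>\cos\theta$. We will reach a contradiction by showing that
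\begin{equation}\label{eq:goal}
2\kappa-1\geq f(\sigma,\eta).
\end{equation}
After a complex conjugation if necessary, $\lambda=r^me^{\ii m\nu}$ with $\nu\in[0,\phi]$.

\medskip\noindent\emph{Step 1: Orthogonality.}
Let $x_j\ldef P_j^\omega x_{j-1}$ and $y_j\ldef r^{-j}x_j$. Then $y_m=e^{\ii m\nu}y_0$, and we scale $x_0$ so that $\av\norm{y_j}^2=\av\norm{y_{j-1}}^2=1$. Since $x_j+(\omega-1)x_{j-1}\in\uset_j$ and $x_{j-1}-x_j\perp\uset_j$, equation~\eqref{eq:AB} gives
\[
p_j\ldef\sin A\;y_{j-1}+\sin B\;y_j\in\uset_j,\qquad
\cos A\;y_{j-1}-\cos B\;y_j\perp\uset_j.
\]
Let $X\ldef\av\langle y_j,y_{j-1}\rangle$. Averaging the inner products of these two vectors yields
\begin{align*}
0&=\sin A\cos A-\sin B\cos B+X\sin B\cos A-\bar X\sin A\cos B\\
&=(\operatorname{Re}X-\cos\sigma)\sin\eta+\ii\operatorname{Im}X\sin\sigma.
\end{align*}
Thus $X=\cos\sigma$, and
\begin{equation}\label{eq:pnorm}
\av\norm{p_j}^2=\sin^2A+\sin^2B+2\sin A\sin B\cos(A+B)=\sin^2\sigma.
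\end{equation}

\medskip\noindent\emph{Step 2: Fourier expansion.}
The sequence $e^{-\ii j\nu}y_j$ takes the same value at $j=0$ and $j=m$, so we can write $y_j=\sum_{k=0}^{m-1}e^{\ii j(\nu+2k\phi)}\hat y_k$ for $0\leq j\leq m$. By Parseval's identity, the weights $v_k\ldef\norm{\hat y_k}^2$ satisfy
\[
\sum_kv_k=1,\qquad\sum_kv_ke^{\ii(\nu+2k\phi)}=X=\cos\sigma.
\]
Multiplying the second identity by $e^{\ii(\phi-\nu)}$ and by $e^{-\ii\nu}$, and taking real parts, we get
\begin{align}
\cos\sigma\cos(\phi-\nu)&=\sum_kv_k\cos((2k+1)\phi)\leq\cos\phi,\label{eq:four1}\\
\cos\sigma\cos\nu&=\sum_kv_k\cos(2k\phi)\leq v_0+(1-v_0)\cos2\phi.\label{eq:four2}
\end{align}
Define $\psi\in(0,\phi)$ by $\cos\psi=\cos\phi/\cos\sigma$. Then~\eqref{eq:four1} gives $\nu\leq\phi-\psi$, that is,
\[
\cos\nu\in[u_0,1],\qquad u_0\ldef\cos(\phi-\psi).
\]

\medskip\noindent\emph{Step 3: The angle of the family.}
Let $p\ldef\av e^{-\ii j\nu}p_j=(e^{-\ii\nu}\sin A+\sin B)\hat y_0$, which is orthogonal to $\mset$. By~\eqref{eq:pnorm} and the Cauchy--Schwarz inequality,
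\[
\norm p^2=\av\langle e^{-\ii j\nu}p_j,P_jp\rangle\leq\sin\sigma\,\sqrt\kappa\,\norm p.
\]
Also, $|e^{-\ii\nu}\sin A+\sin B|^2=\sin^2\sigma+(\cos\eta-\cos\sigma)(\cos\nu-\cos\sigma)$. With the lower bound on $v_0$ from~\eqref{eq:four2}, this shows that $\kappa\geq g_1(\cos\nu)g_2(\cos\nu)$, where
\[
g_1(u)\ldef\frac{u\cos\sigma-\cos2\phi}{2\sin^2\phi},\qquad
g_2(u)\ldef1+\frac{(\cos\eta-\cos\sigma)(u-\cos\sigma)}{\sin^2\sigma}.
\]

We evaluate the product at the ends of $[u_0,1]$. At $u=1$,
\[
g_1(1)g_2(1)=\Big(1-\frac{\sin^2(\sigma/2)}{\sin^2\phi}\Big)\frac{1+\cos\eta}{1+\cos\sigma}
=\frac{(1-b^2s^2)(1+\cos\eta)}2=\frac{1+f_2}2.
\]
For $u=u_0$, let $C\ldef\cos\beta_1$. The definitions of $\beta_1$ and $\psi$ give $\sin\psi=C\sin\phi$ and $\sin^2\sigma=(1-C^2\cos^2\sigma)\sin^2\phi$. Therefore
\[
g_1(u_0)=\frac{1+C\cos\sigma}2,\qquad
u_0-\cos\sigma=C(1-C\cos\sigma)\sin^2\phi=\frac{C\sin^2\sigma}{1+C\cos\sigma},
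\]
and $g_1(u_0)g_2(u_0)=(1+C\cos\eta)/2=(1+f_1)/2$.

The affine functions $g_1$ and $g_2$ are positive at both ends of $[u_0,1]$. Their product is thus log-concave on this interval, and is smallest at one of the ends. Hence $\kappa\geq(1+f)/2$, which is~\eqref{eq:goal}.\hfill$\Box$

\subsection{Lemmas}

The first lemma constructs two families on which the direction of the iterate follows a regular polygon, even when the relaxations are unequal. Let $\zeta\ldef e^{2\ii\phi}$ and $\tau_j\ldef2/\alpha_j-1$.

\begin{lem}\label{lem:family}
Let $\sigma\in(0,\phi)$, $\alpha_j\in(0,2]$ and $\eta_j\in[0,\pi/2]$ satisfy $\sin\eta_j=\tau_j\sin\sigma$ for all $j$. For $l\in\{1,2\}$, set
\[
Z_l\ldef\av\zeta^j(\sin\beta_l\cos\eta_j+\ii\sin\eta_j),\qquad
F_l\ldef\sqrt{\big(\av f_l(\sigma,\eta_j)\big)^2+|Z_l|^2}.
\]
There is a family of planes in $\mathbb{R}^4$ (for $l=1$) or lines in $\mathbb{R}^3$ (for $l=2$) with $\av P_j\preceq\frac12(1+F_l)I$, for which $T$ has an eigenvalue $\lambda$ with
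\[
|\lambda|=\prod_jr(\sigma,\eta_j),\qquad|\arg\lambda|\leq m(1-\cos\beta_1)/b.
\]
\end{lem}

\begin{pf}
Write $\beta=\beta_l$. We use the complex space $\mathbb{C}^2$ for $l=1$ and the real space $\mathbb{C}\times\mathbb{R}$ for $l=2$, with the orthonormal pairs
\begin{align*}
l=1:&\quad w_j=(\cos\tfrac\beta2,\ \zeta^j\sin\tfrac\beta2),&w_j'&=\ii(-\sin\tfrac\beta2,\ \zeta^j\cos\tfrac\beta2),\\
l=2:&\quad w_j=(\zeta^j\sin\beta,\ \cos\beta),&w_j'&=(\ii\zeta^j,\ 0).
\end{align*}
Let $u_j(\xi)\ldef\cos(\xi/2)w_j+\sin(\xi/2)w_j'$, and let $\uset_j$ be the span of $u_j(\eta_j)$. For $l=1$, these complex lines are planes in $\mathbb{R}^4$ with the same projections, and an eigenvalue of the complex matrix $T$ is also one of the real matrix.

Define $A,B$ from $(\sigma,\eta_j)$. In the orthonormal pair $u_j(\eta_j),u_j(\eta_j+\pi)$, the vectors $u_j(-\sigma)$ and $u_j(\sigma)$ have coordinates $(\cos B,-\sin B)$ and $(\cos A,\sin A)$. The map $P_j^{\alpha_j}$ multiplies the second coordinate by $1-\alpha_j$. By~\eqref{eq:AB},
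\begin{equation}\label{eq:step}
P_j^{\alpha_j}u_j(-\sigma)=r(\sigma,\eta_j)\,u_j(\sigma).
\end{equation}

Note that $b+\ii=\zeta(b-\ii)$. For $l=2$, we have $u_j(\pm\sigma)=(\zeta^j(b\pm\ii)\sin\frac\sigma2,\ \cos\frac\sigma2\cos\beta)$, so $u_j(\sigma)=u_{j+1}(-\sigma)$. For $l=1$, write $u_j(\xi)=(z_1,\zeta^jz_2)$, where
\[
z_1=\cos\tfrac\xi2\cos\tfrac\beta2-\ii\sin\tfrac\xi2\sin\tfrac\beta2,\qquad
z_2=\cos\tfrac\xi2\sin\tfrac\beta2+\ii\sin\tfrac\xi2\cos\tfrac\beta2.
\]
These numbers satisfy
\begin{equation}\label{eq:hopf}
2|z_1|^2=1+\cos\beta\cos\xi,\qquad2\bar z_1z_2=\sin\beta\cos\xi+\ii\sin\xi.
\end{equation}
At $\xi=\sigma$ we get $2\bar z_1z_2=(b+\ii)\sin\sigma$, so $\bar z_1z_2=\zeta z_1\bar z_2$. Since $u_{j+1}(-\sigma)=(\bar z_1,\zeta^{j+1}\bar z_2)$, it follows that $u_j(\sigma)=e^{-\ii\nu}u_{j+1}(-\sigma)$, where $e^{-\ii\nu}=z_1/\bar z_1$ and
\[
0\leq\nu=2\arctan\big(\tan\tfrac\sigma2\tan\tfrac\beta2\big)\leq\tan\sigma\tan\tfrac\beta2=(1-\cos\beta)/b.
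\]
In both cases, \eqref{eq:step} and $u_{m+1}=u_1$ show that $u_1(-\sigma)$ is an eigenvector of $T$, with an eigenvalue as stated.

The matrix $\av P_j$ is positive semidefinite with trace $1$. Single out the first coordinate if $l=1$, and the last if $l=2$. The corresponding diagonal entry is $d=\frac12(1+\av f_l(\sigma,\eta_j))$. The rest of that column has norm $|Z_1|/2$ for $l=1$, by~\eqref{eq:hopf}, and $|Z_2|\cos(\beta)/2$ for $l=2$, since $\av\zeta^j=0$. The complementary block has norm at most its trace $1-d$. Hence $\norm{\av P_j}$ is at most the largest eigenvalue of
\[
\begin{pmatrix}d&|Z_l|/2\\|Z_l|/2&1-d\end{pmatrix},
\]
which is $(1+F_l)/2$.
\end{pf}

The next lemma shows that unequal relaxations produce the same eigenvalue modulus as equal ones on a family with a strictly larger angle.

\begin{lem}\label{lem:sym}
Let $\theta\leq1/5$ and $(\sigma,\eta)\in\rset$ with $\sigma>0$. Suppose that $\eta_1,\dots,\eta_m\in[0,\pi/2]$ are not all equal and that $\prod_jr(\sigma,\eta_j)=r(\sigma,\eta)^m$. Then $F_l<f_l(\sigma,\eta)$ for $l=1,2$.
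\end{lem}

\begin{pf}
From $f_1\geq\cos\theta$ we get $\beta_1,\eta\leq1/5$. Their cosines are thus at least $0.98$, and
\[
t\leq0.11,\qquad\tan^2\sigma\leq3\sin^2\beta_1\leq0.12,\qquad\sin\beta_2\leq\tfrac12\sin\beta_1\leq0.1.
\]
Let $t_j\ldef\tan(\eta_j/2)\in[0,1]$ and
\[
d_j\ldef1-\cos(\eta_j-\eta)=\frac{2(t_j-t)^2}{(1+t^2)(1+t_j^2)},\qquad
D\ldef\av d_j>0,\qquad\Delta\ldef\cos\eta-\av\cos\eta_j.
\]
We first show that
\begin{equation}\label{eq:Delta}
\tfrac34D\leq\Delta\leq0.11.
\end{equation}
The hypothesis says that $\av g(t_j)=g(t)$ for $g(z)\ldef\artanh(sz)/s$. On $[0,1]$, we have $g'\geq1$ and $0\leq g''\leq2s^2/(1-s^2)^2=\frac12\tan^2\sigma\leq0.06$. Taylor's formula at $t$ then gives
\begin{equation}\label{eq:tmean}
0\leq t-\av t_j\leq0.03\av(t_j-t)^2\leq0.03(1+t^2)D.
\end{equation}
The half-angle formulas give the identity
\[
\cos\eta-\cos\eta_j=\frac{2\sin\eta}{1+t^2}(t_j-t)+d_j(\cos\eta-t_j\sin\eta).
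\]
Averaging it and using~\eqref{eq:tmean}, we obtain $\Delta\geq(\cos\eta-1.06\sin\eta)D\geq\frac34D$. Since $1-\cos\eta_j\leq t_j$, we also have $\Delta\leq\av t_j\leq t$. This proves~\eqref{eq:Delta}.

Next we bound $Z_l$. For a real sequence $(a_j)$, the Fourier coefficients at the frequencies $1$ and $-1$ have equal modulus. These frequencies are distinct because $m\geq3$, so $|\av\zeta^ja_j|^2\leq\frac12\av a_j^2$. Apply this to $\cos\eta_j-\cos\eta$ and $\sin\eta_j-\sin\eta$, whose squares add up to $2d_j$. With $\av\zeta^j=0$ and the Cauchy--Schwarz inequality, we get
\[
|Z_l|^2\leq(1+\sin^2\beta_l)D\leq1.04D\leq1.4\Delta.
\]

Finally, write $f_l$ for $f_l(\sigma,\eta)\geq0.98$. We have $\av f_l(\sigma,\eta_j)=f_l-k_l\Delta$, where $k_1=\cos\beta_1$ and $k_2=\cos^2\beta_2$ lie in $[0.98,1]$. Therefore
\[
F_l^2\leq(f_l-k_l\Delta)^2+1.4\Delta\leq f_l^2-(1.92-0.11-1.4)\Delta<f_l^2.
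\]
\end{pf}

The last lemma lets us discard a projection whose relaxation parameter is very small.

\begin{lem}\label{lem:drop}
Let $\theta\leq1/5$ and $m\eps>1$. Set $\eps'\ldef(m\eps-1)/(m-1)\in(0,\eps)$, and let $\gamma'$ be the rate~\eqref{eq:optrate} with $(m-1,\eps')$ in place of $(m,\eps)$. Then $\log(\gamma'/\gamma^*)\geq0.84/b$.
\end{lem}

\begin{pf}
We have $\eps<0.01$, so $m>100$ and $b>30$. In the variables $U\ldef b^2s^2$ and $W\ldef t^2$, the set $\rset$ is given by $G_l\ldef(1-f_l)/2\leq\eps$, where
\[
G_1=\frac12-\frac12\,\frac{1-W}{1+W}\sqrt{1-\frac{4U}{(1-U/b^2)^2}},\qquad G_2=1-\frac{1-U}{1+W}.
\]
For $0\leq U\leq0.01$ and $0\leq W\leq1$, we have
\[
\frac{\partial G_1}{\partial U}=\frac{\cos\eta}{\cos\beta_1}\,\frac{1+s^2}{(1-s^2)^3}\leq1.1,
\]
and the other three partial derivatives are at most $1$.

Let $b'$, $\delta'$ and the maximizer $(U',W')$ belong to $(m-1,\eps')$. By~\eqref{eq:c2}, $U'\leq\eps'$ and $W'\leq\eps'/(1-\eps')$. Replacing $b'$ by the larger number $b$ does not increase $G_1$ or $G_2$, so $G_l(U',W')\leq\eps'$. With $h\ldef0.45(\eps-\eps')$, the derivative bounds give $G_l(U'+h,W'+h)\leq\eps'+2.1h\leq\eps$. Hence
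\[
b\delta^*\geq\sqrt{(U'+h)(W'+h)}\geq b'\delta'+h.
\]
Here $h=0.45(1-\eps)/(m-1)\geq0.445/m$. The derivative of $x\mapsto\cot(\pi/x)$ is at most $\pi/4$ for $x\geq2$, so $b-b'\leq1$. By~\eqref{eq:bounds} and $b'\geq m/4$, we have $\delta'\leq0.021/m$. It follows that $b(\delta^*-\delta')\geq h-(b-b')\delta'\geq0.42/m$, and
\[
\log(\gamma'/\gamma^*)=2m\artanh\delta^*-2(m-1)\artanh\delta'\geq2m(\delta^*-\delta')\geq0.84/b.
\]
\end{pf}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

By Theorem~\ref{thm:equal}, the parameters~\eqref{eq:optpar} give $\Gamma=\gamma^*$. The rest follows from this claim.

\medskip\noindent\emph{Claim. Let $m\geq3$, $0<\theta\leq1/5$ and $\alpha_1,\dots,\alpha_m\in(0,2]$. There is a family with $\av P_j\preceq(1-\eps)I$ for which $T$ has an eigenvalue $\lambda$ with
\begin{equation}\label{eq:claim}
|\lambda|\geq\gamma^*,\qquad\cos(\arg\lambda)>\gamma^*,
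\end{equation}
where the first inequality is strict unless all $\alpha_j$ equal $\alpha^*$.}

\medskip
Indeed, such a family belongs to $\fset_m(\theta)$ and has $\mset=\{0\}$. Taking the component of $1-\alpha+\alpha\lambda$ in the direction of $\lambda$, we get
\[
\gamma(S)\geq|1-\alpha+\alpha\lambda|\geq(1-\alpha)\cos(\arg\lambda)+\alpha|\lambda|.
\]
This exceeds $\gamma^*$ unless the parameters are those in~\eqref{eq:optpar}.

We prove the claim by induction on $m$. The induction hypothesis is needed only in Case~3, where $m>100$. Let $\ell\ldef m\eps/b$. Since $\eps<0.01$ and $m/b\leq3\sqrt3$, we have $\ell<0.052$. By~\eqref{eq:bounds},
\begin{equation}\label{eq:ell}
1/\gamma^*\geq e^{2m\delta^*}\geq1+0.975\ell.
\end{equation}

\medskip\noindent\textbf{Case 1} ($\tau_j\leq5b$ for all $j$).
Define $\sigma_0\in(0,\phi)$ by $b\tan\sigma_0=\sin\theta$. For $\sigma\in(0,\sigma_0]$, we have $\tau_j\sin\sigma\leq5\sin\theta<1$, so Lemma~\ref{lem:family} applies with $\eta_j(\sigma)\ldef\arcsin(\tau_j\sin\sigma)$. As $\beta_1\leq\theta$, its eigenvalues satisfy $|\arg\lambda|\leq2\ell$. By~\eqref{eq:ell},
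\[
\cos(\arg\lambda)\geq1-2\ell^2>\frac1{1+0.975\ell}\geq\gamma^*.
\]

It remains to choose $\sigma$ and $l$. Define $\eta(\sigma)$ by $r(\sigma,\eta(\sigma))^m=\prod_jr(\sigma,\eta_j(\sigma))=|\lambda|$. This function is continuous and lies between the smallest and the largest $\eta_j(\sigma)$. Thus $f(\sigma,\eta(\sigma))$ tends to $1$ as $\sigma\to0$, and it is at most $\cos\theta$ at $\sigma_0$. Let $\sigma_1$ be the first point where it equals $\cos\theta$, and choose $l$ with $f_l(\sigma_1,\eta(\sigma_1))=\cos\theta$.

If all $\alpha_j$ are equal, take $\sigma=\sigma_1$. Then $F_l=\cos\theta$, so $\av P_j\preceq(1-\eps)I$. By Proposition~\ref{prp:point}, $|\lambda|\geq\gamma^*$. Equality requires $(\sigma_1,\eta(\sigma_1))=(\sigma^*,\eta^*)$, and hence $\alpha_j=\alpha^*$.

If the $\alpha_j$ are not all equal, Lemma~\ref{lem:sym} gives $F_l<\cos\theta$ at $\sigma_1$. By continuity, this also holds at some $\sigma<\sigma_1$, and the family for that $\sigma$ has $\av P_j\preceq(1-\eps)I$. Since $f(\sigma,\eta(\sigma))>\cos\theta$, the point $(\sigma,\eta(\sigma))$ is in $\rset$ but is not the maximizer. Hence $|\lambda|>\gamma^*$.

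\medskip
In the two remaining cases, $\tau_k>5b$ for some $k$. Put $a\ldef\alpha_k$. Since $1\leq\sqrt3\,b$, we have $a<1$ and
\begin{equation}\label{eq:small}
-\log(1-a)\leq\frac a{1-a}=\frac2{\tau_k-1}<\frac2{(5-\sqrt3)b}<\frac{0.62}b.
\end{equation}

\medskip\noindent\textbf{Case 2} ($\tau_k>5b$ and $m\eps\leq1$).
It suffices to find a real eigenvalue $\lambda>\gamma^*$. If $1-a>\gamma^*$, take $\uset_k=\{0\}$ and $\uset_j=\mathbb{R}$ for $j\neq k$. Then $\av P_j=1-1/m\leq1-\eps$ and $\lambda=1-a$.

Suppose instead that $1-a\leq\gamma^*$. Let $\uset_k$ be a line in $\mathbb{R}^2$, and let all other subspaces equal a line $\vset$ at angle $\vartheta$ to it, where
\[
\sin^2\vartheta=\frac{m\eps(m-m\eps)}{m-1}\leq\min\big(1,\tfrac32m\eps\big).
\]
The matrix $\sum_jP_j$ has trace $m$ and determinant $(m-1)\sin^2\vartheta$. Its eigenvalues are therefore $m\eps$ and $m(1-\eps)$, as required.

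By a cyclic permutation of its factors, $T$ has the same eigenvalues as $P_\vset^{a'}P_k^a$, where $a'\ldef1-\prod_{j\neq k}(1-\alpha_j)\geq0$. This matrix has trace $2-a-a'+aa'\cos^2\vartheta$ and determinant $(1-a)(1-a')$, so its characteristic polynomial can be written as
\[
\chi(z)=-(1-z)(z-1+a)-a'\big((1-z)(1-a)-az\sin^2\vartheta\big).
\]
By~\eqref{eq:small} and~\eqref{eq:ell},
\[
\frac a{1-a}\sin^2\vartheta<0.93\ell<\frac{1-\gamma^*}{\gamma^*}.
\]
If $a'>0$, it follows that $\chi(\gamma^*)<0<\chi(1)$. If $a'=0$, then $\chi(1)=0$. In both cases, $T$ has an eigenvalue in $(\gamma^*,1]$.

\medskip\noindent\textbf{Case 3} ($\tau_k>5b$ and $m\eps>1$).
Let $\eps'$ and $\gamma'$ be as in Lemma~\ref{lem:drop}, and apply the induction hypothesis to the parameters $(\alpha_j)_{j\neq k}$ with $\eps'$ in place of $\eps$. We obtain $m-1$ subspaces with
\[
\sum_{j\neq k}P_j\preceq(m-1)(1-\eps')I=m(1-\eps)I,
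\]
and an eigenvalue $\lambda'$ with $|\lambda'|\geq\gamma'$ and $\cos(\arg\lambda')>\gamma'$. Now insert $\uset_k=\{0\}$. This leaves the sum of the projections unchanged and multiplies $T$ by $1-a>0$. By Lemma~\ref{lem:drop} and~\eqref{eq:small}, $(1-a)\gamma'>\gamma^*$. The eigenvalue $\lambda=(1-a)\lambda'$ therefore satisfies~\eqref{eq:claim} with strict inequalities. This proves the claim and the theorem.\hfill$\Box$

\end{document}
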